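\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark.}]}{\end{trivlist}}
\def\Eb{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\Rb{{\mathbb R}}
\def\Nc{{\mathcal N}}
\def\Gc{{\mathcal G}}
\def\Hc{{\mathcal H}}
\def\Rc{{\mathcal R}}
\def\Ic{{\mathcal I}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{\bf Computational Limits of Sparse Multivariate Stochastic Volatility Models under the Noisy Parity Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

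\begin{abstract}
Linear methods based on log-squared returns are used for multivariate stochastic volatility (MSV) models because likelihood methods are believed to be too costly in high dimension. We study how much every fast method must lose. For Gaussian MSV models with known parameters, the mean squared error of the linear log-volatility forecast is at most $\pi^2\kappa/4$ times that of the Bayes forecast, where $\kappa$ is the condition number of the correlation matrix of the return shocks. Assuming that random noisy 3-XOR is hard for polynomial-size circuits, this worst-case factor is optimal up to logarithms. For every large $\kappa$, we construct sparse models, with eigenvalue bounds free of the dimension, in which every polynomial-time forecast loses a factor $\kappa/(\log\kappa)^C$ on model-generated samples of polynomial length. Under the same conditions, there are models with diagonal dynamics in which the cross-section reveals the volatilities of a fixed fraction of the assets almost exactly, yet no polynomial-time method improves appreciably on the univariate model for these assets. In particular, all polynomial-time estimators of volatility persistence can have arbitrarily low efficiency.
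\end{abstract}

\section{Introduction}

The multivariate stochastic volatility (MSV) model of Harvey, Ruiz, and Shephard (1994) describes $p$ asset returns through a latent Gaussian autoregression for the log-volatilities and a constant correlation matrix $\Gamma$ for the return shocks. Two families of methods have been developed for this model and its variants. The first uses simulation to handle the exact likelihood, which is a $pT$-dimensional integral for a sample of length $T$: see Jacquier, Polson, and Rossi (1994) and Kim, Shephard, and Chib (1998) for one asset, and Chib, Nardari, and Shephard (2006), Dellaportas et al.\ (2023), and Chopin et al.\ (2026) for large systems. The second applies linear methods to log-squared returns. Poignard and Asai (2023) carried this approach to high dimension with sparsity and penalized least squares, in search of a procedure that is both fast and efficient.

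The choice between the two families rests on two beliefs: linear methods waste information, and likelihood methods suffer from a curse of dimensionality. The evidence for the second belief concerns particular algorithms. Particle filters collapse in high dimension (Bengtsson, Bickel, and Li, 2008), but localization can repair them under weak dependence (Rebeschini and van Handel, 2015). Gupta et al.\ (2024) proved that posterior sampling can be hard for all algorithms, by building a one-way function into a neural network prior. The MSV model offers no such freedom, since all its latent variables are Gaussian. To our knowledge, it has remained open whether sparsity and bounded eigenvalues make optimal MSV inference tractable.

The objective of this study is to answer that question. Our lower bounds rely on the noisy parity conjecture of Alekhnovich (2003), in the form of Assumption \ref{ass}, and concern samples whose length is polynomial in $p$. For Gaussian shocks, the contributions are as follows.
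\begin{itemize}
\item[(i)] With known parameters, the linear forecast of log-volatility is within a factor $\pi^2\kappa/4$ of the Bayes forecast in mean square, where $\kappa$ is the condition number of $\Gamma$. This holds for all $p$ and $T$ and needs no conjecture.
\item[(ii)] Under the conjecture, for every large $\kappa$ there are sparse models with bounded eigenvalues in which every polynomial-time forecast loses a factor $\kappa/(\log\kappa)^C$, even when the parameters are known. The linear forecast therefore has the best worst-case guarantee among all fast methods, up to logarithms.
\item[(iii)] Under the conjecture, independent copies of any stationary univariate model with nonzero persistence can be embedded in a sparse MSV model whose other assets reveal their volatilities almost exactly. For forecasting these volatilities or estimating their persistence, a polynomial-time method gains essentially nothing from the other assets. Hence no estimator is both fast and efficient over the class of sparse MSV models.
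\end{itemize}
The lower bounds are worst-case over parameters and average-case over data generated by the model. The hard models are engineered and their constants are very large, so the results do not assert that a given portfolio is hard. The closest result in spirit is that of Zhang, Wainwright, and Jordan (2014), who showed under a complexity assumption that the dependence of the Lasso on the conditioning of the design cannot be avoided by polynomial-time sparse estimators.

The main new tool is a finite block of assets whose returns disclose the product of the signs of several hidden Gaussian variables, and almost nothing else about those signs. Several other ingredients are borrowed. The upper bound uses the posterior Cram\'er--Rao inequality, as in Tichavsk\'y, Muravchik, and Nehorai (1998). We treat a small leak of information as a rare complete disclosure, following Duc, Dziembowski, and Faust (2014). We contain these disclosures by a closure argument of the kind used by Alekhnovich et al.\ (2004). Changing the length of parity equations by cancellation is also a known device; see Bresler and Harbuzova (2026).

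Section \ref{framework} presents the framework and the construction. Section \ref{results} states the main results, and Section \ref{conclusion} concludes. The Appendix contains the intermediary results and the proofs.

\textbf{\emph{Notations.}} We write $[n]=\{1,\ldots,n\}$, $\odot$ for the entrywise product, and $\preceq$ for the positive semi-definite order. The condition number is $\kappa(\Gamma)=\lambda_{\max}(\Gamma)/\lambda_{\min}(\Gamma)$. The total variation distance is $\TV$, and $\mmse(S\,|\,Z)=\Eb(S-\Eb[S|Z])^2$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_{L^r}$ is the $L^r$ norm of a random variable. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, including in exponents.

\section{Computational framework for MSV}\label{framework}

\subsection{Framework}

We consider the stationary model
\begin{align}
&y_t=D_t\varepsilon_t,\qquad \varepsilon_t\sim iid\;\Nc(0,\Gamma),\label{m1}\\
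&h_{t+1}=\mu+\Phi(h_t-\mu)+\eta_t,\qquad \eta_t\sim iid\;\Nc(0,\Sigma_\eta),\label{m2}
\end{align}
where $D_t=\diag(e^{h_{1t}/2},\ldots,e^{h_{pt}/2})$ and the sequences $(\varepsilon_t)$ and $(\eta_t)$ are independent. The correlation matrix $\Gamma$ and the covariance matrix $\Sigma_\eta$ are positive-definite, and $\Phi$ has spectral radius below one. This is the model of Poignard and Asai (2023) with Gaussian shocks.

The Bayes forecast is $\widehat h^B_{T+l}=\Eb[h_{T+l}|y_1,\ldots,y_T]$. The linear forecast $\widehat h^L_{T+l}$ is the best affine predictor of $h_{T+l}$ from $(\log y_{it}^2)_{i\le p,t\le T}$. It is the minimum mean square linear forecast that Poignard and Asai (2023) evaluate at estimated parameters. Here both forecasts use the true parameters.

A sequence of models with $p\to\infty$ is \emph{regular} if, for some $K$ that does not depend on $p$:
\begin{itemize}
\item each row and column of $\Gamma$, $\Phi$, and $\Sigma_\eta$ has at most $K$ nonzero entries;
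\item the eigenvalues of $\Gamma$ and $\Sigma_\eta$ lie in $[1/K,K]$;
\item $|\mu_i|\le K$ and $\sum_j|\Phi_{ij}|\le1-1/K$ for every $i$.
\end{itemize}

\subsection{Feasible procedures and the hardness assumption}

A Boolean circuit \emph{acts on} a real vector if each of its input bits is a measurable function of one coordinate, such as a binary digit. Its size counts inputs, gates, and outputs. A sequence of statistics is \emph{feasible} if it is computed, in fixed-point binary notation, by circuits of size polynomial in $p$ that act on the returns. Independent random input bits are allowed. The circuits may depend in any way on the known parameters. When $T$ is polynomial in $p$, this covers every algorithm of polynomial cost, including MCMC, particle filters, and variational methods run at that cost.

A \emph{parity system} on $n$ variables is a list $A=(A_1,\ldots,A_m)$ of tuples with entries in $[n]$. For $x\in\{\pm1\}^n$, let $x_{A_c}$ be the product of the $x_i$ over the entries of $A_c$, with multiplicity. Let $x$ be uniform, and let $e_1,\ldots,e_m$ be independent signs with $\Pb(e_c=-1)=\tau$. The system is \emph{$(\tau,s)$-secure} if, for every circuit of size at most $s$, the acceptance probabilities on $(e_cx_{A_c})_{c\le m}$ and on a uniform sign vector differ by at most $1/s$. A sequence $s_n$ is \emph{superpolynomial} if $\log s_n/\log n\to\infty$.

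\begin{assumption}\label{ass}
For every integer $D\ge1$ and every $\tau\in(0,1/2)$, there is a superpolynomial sequence $s_n$ such that $Dn$ independent uniform triples from $[n]^3$ form a $(\tau,s_n)$-secure system with probability tending to one.
\end{assumption}

This is the noisy 3-XOR, or sparse learning parity with noise, assumption with linearly many equations and constant noise: see Alekhnovich (2003) and Bogdanov, Sabin, and Vasudevan (2019). We use the form customary for pseudorandom generators, in which the circuit may depend on the system, as in Applebaum, Ishai, and Kushilevitz (2008). It is supported by the semidefinite programming lower bounds of Schoenebeck (2008). Only superpolynomial hardness is required, so subexponential decoders such as those studied by Lu et al.\ (2026) do not contradict it.

\subsection{Proposed construction}\label{construction}

We construct one period of a model with \emph{target} assets and \emph{auxiliary} assets. The auxiliary returns encrypt the shocks of the targets. An observer who recovers a target shock $\varepsilon_j$ also recovers its log-volatility, since $h_j=\log y_j^2-\log\varepsilon_j^2$.

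Fix a large integer $\ell$, let the integer $q$ tend to infinity, and set
\[
\nu=e^{-\ell},\qquad\delta=\ell^{-20},\qquad N=\ell q,\qquad n=\ell^{15}q,\qquad m=20\ell n .
\]
Let $g_1,\ldots,g_n$ be hidden independent $\Nc(0,1)$ variables. Every variable denoted below by $w$ or $\xi$ is a further independent $\Nc(0,1)$ variable.

\begin{description}
\item[Step 1.] Choose disjoint sets $B_1,\ldots,B_{2N}\subset[n]$ of size $\ell^2$, with union $B$. The candidate target shocks are
\[
\varepsilon_j=\frac{\sqrt{1-\nu^2}}{\ell}\sum_{i\in B_j}g_i+\nu\xi_j .
\]
\item[Step 2.] For $k\in\{2,9\}$ and $a\in\{\pm1\}^k$, let $\chi(a)=\prod_ia_i$. Let $\Pi$ be the orthogonal projection of $\Rb^{2^k}$ on the orthogonal complement of the two vectors $\mathbf 1$ and $\chi$. A \emph{block} with input $z\in\Rb^k$ consists of $2^k$ assets with returns
\begin{equation}\label{block}
Y_a=e^{v_a/2}X_a,\qquad X_a=w+\delta\,a^\top z+\nu\xi_a,\qquad v\sim\Nc(0,\nu^2I+\delta^{-2}\Pi).
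\end{equation}
Each block has its own independent variables $(w,\xi,v)$.
\item[Step 3.] For each $i\le n$, form a \emph{size block} with input $(g_i,g_i)$. Draw $A_1,\ldots,A_m$ independently and uniformly from $[n]^9$. For each $c\le m$, form a \emph{parity block} with input $(g_i)_{i\in A_c}$. Delete a parity block if one of its indices occurs in more than $\ell^2$ tuples. Let $Y\in\Rb^{p_0}$ collect the returns of all remaining blocks.
\item[Step 4.] Fix a suitable realization of $A$ and retain $N$ suitable targets, relabeled $1,\ldots,N$. This choice is made in the proof of Proposition \ref{seal}.
\end{description}

The large volatility shocks in \eqref{block} mask every linear combination of the $\log X_a^2$ except those along $\mathbf 1$ and $\chi$. What remains visible depends on the signs of the input only through their product. Thus $Y$ discloses the magnitudes $|g_i|$ and a noisy parity system for the signs. These nearly determine the target shocks, whereas the magnitudes alone say almost nothing about them.

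\begin{proposition}\label{seal}
Under Assumption \ref{ass}, for every sufficiently large $\ell$ and all sufficiently large $q$, Step 4 can be carried out so that $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_N)\sim\Nc(0,I_N)$ and $Y$ have the following properties.
\begin{itemize}
\item[(a)] We have $p_0\le\ell^CN$. The vector $Y$ has the form \eqref{m1}, with log-volatilities of law $\Nc(\mu^0,\Sigma^0)$ independent of all shocks, and $|\mu^0_i|\le1$. The $N+p_0$ shocks are jointly Gaussian with correlation matrix $\Gamma$. Both $\Gamma$ and $\Sigma^0$ have at most $\ell^C$ nonzero entries per row and eigenvalues in $[\nu^2/2,\ell^C]$.
\item[(b)] For each $j\le N$, there is a function $\psi_j$ such that
\[
\Eb\min\{1,|\psi_j(Y)-\log\varepsilon_j^2|\}\le\nu\ell^C .
\]
\item[(c)] There are a random vector $\widetilde Y$ and $\sigma$-fields $\Hc$ and $\Gc$ such that:
\begin{itemize}
\item[(c1)] $\varepsilon$ is $\Hc$-measurable. Given $\Hc$, every circuit of size at most $s_N$ has acceptance probabilities on $Y$ and on $\widetilde Y$ that differ by at most $1/s_N$, where $s_N$ is superpolynomial.
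\item[(c2)] $\widetilde Y$ is $\Gc$-measurable. Given $\Gc$, the $\varepsilon_j$ are independent, and for each $j$,
\[
\Eb\,\TV\big(\mathrm{law}(\varepsilon_j|\Gc),\Nc(0,1)\big)\le C/\ell .
\]
\end{itemize}
\end{itemize}
\end{proposition}

\section{Main results}\label{results}

\subsection{Volatility forecasting}

Let $M^L$ and $M^B$ be the mean squared error matrices of $\widehat h^L_{T+l}$ and $\widehat h^B_{T+l}$. We first bound the loss from linearization.

\begin{theorem}\label{upper}
For every model \eqref{m1}--\eqref{m2}, every $T\ge1$, and every $l\ge0$,
\[
M^B\preceq M^L\preceq\frac{\pi^2}{4}\,\kappa(\Gamma)\,M^B .
\]
\end{theorem}

The next result shows that the factor $\kappa(\Gamma)$ is forced on every feasible method, up to logarithms.

\begin{theorem}\label{lower}
Under Assumption \ref{ass}, for every sufficiently large $\kappa$, there is a regular sequence of models with $\kappa(\Gamma)\le\kappa$ and the following property. If $T\ge1$ is bounded by a polynomial in $p$ and $\widehat h$ is feasible, then for all large $p$,
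\[
\frac1p\,\Eb\|\widehat h^B_{T+1}-h_{T+1}\|^2\le\frac{(\log\kappa)^C}{\kappa}
\qquad\text{and}\qquad
\frac1p\,\Eb\|\widehat h-h_{T+1}\|^2\ge c .
\]
Moreover, the expected total variation distance between the conditional laws of $\widehat h$ and of $h_{T+1}$ given the returns is at least $c$.
\end{theorem}

\begin{remark} Three points clarify the scope of these results.
\begin{itemize}
\item[(i)] Over regular sequences with $\kappa(\Gamma)\le\kappa$, the best risk ratio that feasible forecasts can guarantee lies between $\kappa/(\log\kappa)^C$ and $\pi^2\kappa/4$. The regularity constant $K$ in Theorem \ref{lower} depends on $\kappa$.
\item[(ii)] The last assertion rules out every polynomial-cost sampler of the predictive distribution, whatever its design or tuning.
\item[(iii)] When $\Gamma=I_p$, the posterior of the log-volatilities is log-concave and Theorem \ref{upper} gives the factor $\pi^2/4<2.5$. The large gap in Theorem \ref{lower} requires correlated return shocks.
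\end{itemize}
\end{remark}

\subsection{Cross-sectional information and efficient estimation}

We now take $\Phi$ diagonal, as in Harvey, Ruiz, and Shephard (1994). The benchmark is the stationary univariate model
\begin{equation}\label{uni}
y_t=e^{(\mu_0+\alpha_t)/2}\varepsilon_t,\qquad\alpha_{t+1}=\phi\alpha_t+\eta_t,\qquad\varepsilon_t\sim\Nc(0,1),\quad\eta_t\sim\Nc(0,\sigma^2).
\end{equation}
Let $\rho_T(\phi)=\mmse(\alpha_{T+1}|y_1,\ldots,y_T)$ be its optimal forecast risk. Let $I_T(\phi)$ be the Fisher information about $\phi$ in $y_1,\ldots,y_T$, and put $i(\phi)=\liminf_TI_T(\phi)/T$.

\begin{theorem}\label{hrs}
Under Assumption \ref{ass}, let $\mu_0\in\Rb$, $0<|\phi_0|<1$, $\sigma>0$, and $\gamma>0$. There are a closed interval $\Ic\subset(-1,1)$ with $\phi_0$ in its interior and a regular sequence of models, indexed by $\phi\in\Ic$, in which only $\Phi=\diag(\phi I_N,0)$ depends on $\phi$. The ratio $p/N$ is bounded, and the first $N$ assets are independent copies of \eqref{uni}. If $T\ge1$ is bounded by a polynomial in $p$, the following statements hold for any feasible $\widehat h$ and $\widehat\phi$ and all large $p$.
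\begin{itemize}
\item[(i)] At $\phi=\phi_0$, for every $j\le N$,
\[
\Eb(\widehat h^B_{j,T+1}-h_{j,T+1})^2\le\sigma^2+\gamma,
\qquad
\Eb(\widehat h_j-h_{j,T+1})^2\ge\rho_T(\phi_0)-\gamma .
\]
\item[(ii)] If also $T\to\infty$, there is an estimator $\widehat\phi^*$ such that
\[
\sup_{\phi\in\Ic}NT\,\Eb_\phi(\widehat\phi^*-\phi)^2\le\frac{1-\phi_0^2}{\phi_0^2}+\gamma,
\qquad\text{whereas}\qquad
\sup_{\phi\in\Ic}NT\,\Eb_\phi(\widehat\phi-\phi)^2\ge\frac1{i(\phi_0)+\gamma}.
\]
\end{itemize}
\end{theorem}

\begin{remark} Both gaps can be large.
\begin{itemize}
\item[(i)] The risk $\sigma^2$ is what one would attain by observing $h_T$. The proof of Theorem \ref{upper} with $p=1$ bounds $\rho_T$ below by the Kalman prediction variance for measurement noise of variance $2$. Hence $\rho_T$ is at least the positive root of $\rho=\sigma^2+2\phi^2\rho/(2+\rho)$. For the typical daily values $\phi=0.98$ and $\sigma=0.15$, this root exceeds $8\sigma^2$.
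\item[(ii)] Revealing all the innovations $\eta_t$ can only increase the information, so
\[
i(\phi)\le\tfrac12\Eb(\partial_\phi\alpha_t)^2=\frac{\sigma^2(1+\phi^2)}{2(1-\phi^2)^3}.
\]
For small $\sigma$ and $\gamma$, every feasible estimator therefore has arbitrarily low efficiency relative to $\widehat\phi^*$. This happens although $\phi$ is the only unknown parameter.
\end{itemize}
\end{remark}

\section{Conclusion}\label{conclusion}

Under the noisy parity assumption, the curse of dimensionality is a property of the MSV model itself. Sparsity, bounded eigenvalues, and knowledge of the parameters do not remove it. With known parameters, the linear forecast from log-squared returns has the best worst-case guarantee available in polynomial time, up to logarithms of the condition number. For estimation, speed and efficiency cannot be combined over the whole class of sparse models.

Several questions remain. Our construction uses correlated volatility innovations and a large condition number, so it leaves open the case of diagonal $\Sigma_\eta$ and the case of $\Gamma$ close to the identity. We also do not know whether the logarithmic gap between Theorems \ref{upper} and \ref{lower} can be closed.

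\section*{References}
\begin{small}
\begin{description}
\item Alekhnovich, M. (2003). More on Average Case vs Approximation Complexity. {\it Proceedings of FOCS}, 298--307.
\item Alekhnovich, M., Ben-Sasson, E., Razborov, A.A., and Wigderson, A. (2004). Pseudorandom Generators in Propositional Proof Complexity. {\it SIAM Journal on Computing}, {\bf 34}, 67--88.
\item Applebaum, B., Ishai, Y., and Kushilevitz, E. (2008). On Pseudorandom Generators with Linear Stretch in NC$^0$. {\it Computational Complexity}, {\bf 17}, 38--69.
\item Bengtsson, T., Bickel, P., and Li, B. (2008). Curse-of-dimensionality Revisited: Collapse of the Particle Filter in Very Large Scale Systems. {\it IMS Collections}, {\bf 2}, 316--334.
\item Bickel, P.J., Klaassen, C.A.J., Ritov, Y., and Wellner, J.A. (1993). {\it Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\item Bogdanov, A., Sabin, M., and Vasudevan, P.N. (2019). XOR Codes and Sparse Learning Parity with Noise. {\it Proceedings of SODA}, 986--1004.
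\item Bresler, G. and Harbuzova, A. (2026). Average-Case Reductions for $k$-XOR and Tensor PCA. arXiv:2601.19016.
\item Chib, S., Nardari, F., and Shephard, N. (2006). Analysis of High Dimensional Multivariate Stochastic Volatility Models. {\it Journal of Econometrics}, {\bf 134}, 341--371.
\item Chopin, N., Fulop, A., Huo, Y., and Simoni, A. (2026). Bayesian Inference, On-line Forecasting and Model Choice for Large VAR Models with Cholesky Stochastic Volatility. arXiv:2609.27431.
\item Dellaportas, P., Titsias, M.K., Petrova, K., and Plataniotis, A. (2023). Scalable Inference for a Full Multivariate Stochastic Volatility Model. {\it Journal of Econometrics}, {\bf 232}, 501--520.
\item Duc, A., Dziembowski, S., and Faust, S. (2014). Unifying Leakage Models: From Probing Attacks to Noisy Leakage. {\it Proceedings of EUROCRYPT}, 423--440.
\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees Inequality: A Bayesian Cram\'er--Rao Bound. {\it Bernoulli}, {\bf 1}, 59--79.
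\item Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. (2024). Diffusion Posterior Sampling is Computationally Intractable. arXiv:2402.12727.
\item Harvey, A.C., Ruiz, E., and Shephard, N. (1994). Multivariate Stochastic Variance Models. {\it Review of Economic Studies}, {\bf 61}, 247--264.
\item Jacquier, E., Polson, N.G., and Rossi, P.E. (1994). Bayesian Analysis of Stochastic Volatility Models. {\it Journal of Business \& Economic Statistics}, {\bf 12}, 371--389.
\item Kim, S., Shephard, N., and Chib, S. (1998). Stochastic Volatility: Likelihood Inference and Comparison with ARCH Models. {\it Review of Economic Studies}, {\bf 65}, 361--393.
\item Lu, T., Wang, C., Zhang, B., and Ren, K. (2026). Decoding Sparse LPN at Constant Noise. arXiv:2612.20475.
\item Poignard, B. and Asai, M. (2023). High-dimensional Sparse Multivariate Stochastic Volatility Models. {\it Journal of Time Series Analysis}, {\bf 44}, 4--22. arXiv:2201.08584.
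\item Pr\'ekopa, A. (1973). On Logarithmic Concave Measures and Functions. {\it Acta Scientiarum Mathematicarum}, {\bf 34}, 335--343.
\item Rebeschini, P. and van Handel, R. (2015). Can Local Particle Filters Beat the Curse of Dimensionality? {\it Annals of Applied Probability}, {\bf 25}, 2809--2866.
\item Schoenebeck, G. (2008). Linear Level Lasserre Lower Bounds for Certain $k$-CSPs. {\it Proceedings of FOCS}, 593--602.
\item Tichavsk\'y, P., Muravchik, C.H., and Nehorai, A. (1998). Posterior Cram\'er--Rao Bounds for Discrete-time Nonlinear Filtering. {\it IEEE Transactions on Signal Processing}, {\bf 46}, 1386--1396.
\item Whiteley, N. (2021). Dimension-free Wasserstein Contraction of Nonlinear Filters. {\it Stochastic Processes and their Applications}, {\bf 135}, 31--50.
\item Zhang, Y., Wainwright, M.J., and Jordan, M.I. (2014). Lower Bounds on the Performance of Polynomial-time Algorithms for Sparse Linear Regression. {\it Proceedings of COLT}. arXiv:1402.1918.
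\end{description}
\end{small}

\appendix

\section{Intermediary results}

We use two standard facts about Fisher information. In our applications, the observations are generated from a smooth Gaussian family by a mechanism that does not depend on $\phi$, so their regularity conditions hold. First, the score of the observations is the conditional expectation of the complete-data score (Bickel et al., 1993, Appendix A.5). Second, let $\varpi$ be a smooth prior density on a compact interval, vanishing at its endpoints, and let $I(\phi)$ be the Fisher information. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
\begin{equation}\label{vt}
\int\Eb_\phi(\widehat\phi-\phi)^2\varpi(\phi)\,d\phi\ge\Big(\int I\varpi+\int\varpi'^2/\varpi\Big)^{-1}.
\end{equation}

\begin{lemma}\label{stab}
If the laws of $(S,Z)$ and $(S',Z')$ are within $\vartheta\in(0,1]$ in total variation, and $\Eb S^4,\Eb S'^4\le K$, then $|\mmse(S|Z)-\mmse(S'|Z')|\le C_K\vartheta^{1/3}$, where $C_K$ depends only on $K$.
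\end{lemma}

\begin{proof}
The map $S\mapsto\mmse(S|Z)^{1/2}$ is a seminorm bounded by the $L^2$ norm. Clipping $S$ at $\pm r$ changes this seminorm by at most $K^{1/2}/r$, and so changes $\mmse(S|Z)$ by at most $2K^{3/4}/r$. For clipped variables, only predictors in $[-r,r]$ matter, and their losses are at most $4r^2$. The two minimal risks then differ by at most $4r^2\vartheta$. Take $r=\vartheta^{-1/3}$.
\end{proof}

The next lemma expresses forgetting under a log-concave likelihood; see Whiteley (2021) for related contraction results. In model \eqref{uni}, write $y=(y_1,\ldots,y_W)$ and
\begin{equation}\label{seg}
Z=(\alpha_0,\alpha_W,y),\qquad S=\sigma^{-2}\sum_{t=1}^W(\alpha_t-\phi\alpha_{t-1})\alpha_{t-1},\qquad J_W(\phi)=\Eb\big(\Eb[S|Z]\big)^2 .
\end{equation}

\begin{lemma}\label{forget}
(i) The map $a\mapsto\Eb[\alpha_W|y,\alpha_0=a]$ is $|\phi|^W$-Lipschitz.

(ii) The function $J_W$ is continuous, and $J_W(\phi)\le I_W(\phi)+K\sqrt W$ with $K$ independent of $W$.
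\end{lemma}

\begin{proof}
Condition on $y$ and $\alpha_0$, and optionally on $\alpha_W$. The path is then a Markov chain. Its transition densities to the unconditioned coordinates are proportional to
\[
\exp\{-(\alpha_t-\phi\alpha_{t-1})^2/(2\sigma^2)-U_t(\alpha_t)\}.
\]
Here $e^{-U_t}$ is the density of the conditioning variables from time $t$ onward, given $\alpha_t$. The joint density is log-concave in the path, and marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Hence $U_t$ is convex.

Let $f_b(x)\propto\exp\{-(x-b)^2/(2\sigma^2)-U_t(x)\}$ and $b<b'$. The ratio $f_{b'}(x)/f_b(x)$ is increasing, while $f_{b'}(x+b'-b)/f_b(x)$ is nonincreasing. Thus each quantile of $f_{b'}$ exceeds that of $f_b$ by an amount in $[0,b'-b]$. Coupling two chains by quantiles gives $|\alpha_t-\alpha'_t|\le|\phi|^t|\alpha_0-\alpha_0'|$, which proves (i). The stationary Gaussian autoregression is reversible, so the same bound holds backward from $\alpha_W$.

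For (ii), draw two independent pairs of endpoints from their law given $y$. Couple the corresponding conditional paths by changing one endpoint at a time. Then
\[
|\alpha_t-\alpha'_t|\le|\phi|^t|\alpha_0-\alpha'_0|+|\phi|^{W-t}|\alpha_W-\alpha'_W| ,
\]
and both paths have the stationary Gaussian law. Hence $\sum_t\|\alpha_t-\alpha_t'\|_{L^4}\le K$. Each summand of $S$ is a quadratic form in two consecutive coordinates, so the Cauchy--Schwarz inequality gives $\|S(\alpha)-S(\alpha')\|_{L^2}\le K$. By Jensen's inequality, $\Eb\Var(\Eb[S|Z]\,|\,y)\le K$.

The score of $y$ is $\Eb[S+S_0|y]$, where $S_0$ is the score of $\alpha_0$. Therefore $\|\Eb[S|y]\|_{L^2}\le I_W^{1/2}+K$ and $I_W\le KW$. The bound follows from
\[
J_W=\|\Eb[S|y]\|_{L^2}^2+\Eb\Var(\Eb[S|Z]\,|\,y).
\]
Finally, $J_W=\Eb S^2-\mmse(S|Z)$. The law of $(\alpha,y)$ is continuous in $\phi$ for total variation, and $S$ is a quadratic form with continuous coefficients. Continuity follows from Lemma \ref{stab} and the seminorm property.
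\end{proof}

\begin{lemma}\label{mixed}
Under Assumption \ref{ass}, fix an integer $D$ and $\tau\in(0,1/2)$. There is a superpolynomial sequence $s_n'$ with the following property. Take $n'\in[n/2,n]$ and at most $Dn$ independent uniform tuples from $[n']$, with prescribed lengths in $\{6,7,8,9\}$. They form a $(\tau,s'_n)$-secure system with probability $1-o(1)$, uniformly over these choices.
\end{lemma}

\begin{proof}
Start with $(14D+1)n'\ge7Dn+n'$ uniform triples and noise rate $\tau/4$. Set aside $3Dn$ triples. Pair the others according to equal third entries, by a rule that uses only those entries. At most $n'$ remain unpaired, so we obtain at least $2Dn$ pairs. The product of the two equations in a pair is an equation on a uniform $4$-tuple, and all the resulting tuples are independent.

Form the required equations as products, using $6=3+3$, $7=3+4$, $8=4+4$, and $9=3+3+3$. They use disjoint groups of at most four original equations. Their noises are thus independent with rates at most $\tau$, and further independent sign flips make every rate equal to $\tau$. This transformation maps uniform signs to uniform signs and needs $O(Dn)$ gates. After fixing the additional flips, a distinguisher for the new system therefore gives one for the original system, with the same advantage. Take $s'_n=\min_{n/2\le n'\le n}s_{n'}-CDn$.
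\end{proof}

\section{Properties of a block}

In this section, $\ell$ exceeds a large absolute constant. The first lemma describes what a block reveals.

\begin{lemma}\label{read}
(i) For a block with input $(g,g)$, where $g\sim\Nc(0,1)$, there is a function $\widehat u$ of its returns such that, with probability at least $1-\nu$, we have $|g|\le\ell$ and $\big|\widehat u-|g|\big|\le\nu\ell^C/|g|$.

(ii) For a block with input $z\sim\Nc(0,I_9)$, there is a sign-valued function $\widehat b$ of its returns such that $\Pb\big(|w|\ge0.01,\ \widehat b\ne\prod_i\sgn z_i\big)\le\nu\ell^C$.
\end{lemma}

\begin{proof}
The variables $\mathbf 1^\top v$ and $\chi^\top v$ have law $\Nc(0,2^k\nu^2)$. Outside an event of probability $Ce^{-\ell^2/2}\le\nu$, they are bounded by $C\nu\ell$, and all of $|w|$, $|z_i|$, $|\xi_a|$ are at most $\ell$. We work outside that event.

(i) Both $v_{++}+v_{--}$ and $v_{+-}+v_{-+}$ are $O(\nu\ell)$. Hence
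\[
Y_{+-}Y_{-+}-Y_{++}Y_{--}=w^2-(w+2\delta g)(w-2\delta g)+O(\nu\ell^3)=4\delta^2g^2+O(\nu\ell^3).
\]
Define $\widehat u\ge0$ by setting $4\delta^2\widehat u^2$ equal to the positive part of the left side. The claim follows from $\big|\widehat u-|g|\big|\le|\widehat u^2-g^2|/|g|$.

(ii) Let $\Theta=\sum_a\chi(a)\log|Y_a|$. If $|w|\ge0.01$, every $Y_a$ has the sign of $w$, and $\Theta$ differs by at most $C\nu\ell$ from
\[
\sum_a\chi(a)\log|w+\delta a^\top z|=8!\,\delta^9\prod_iz_i\int_{[-1,1]^9}\frac{dt}{(w+\delta t^\top z)^9}.
\]
This quantity has sign $\sgn(w)\prod_i\sgn z_i$ and modulus at least $(\delta/\ell)^9\prod_i|z_i|$. Thus $\widehat b=\sgn(Y_{(1,\ldots,1)}\Theta)$ is correct unless $\prod_i|z_i|\le\nu\ell^C$. Since $\Eb|z_i|^{-(1-1/\ell)}\le C\ell$ and $\nu^{1-1/\ell}=e\nu$, Markov's inequality bounds the probability of the latter event by $\nu\ell^C$, with a larger $C$.
\end{proof}

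The second lemma shows that a block can usually be simulated from the magnitudes of its input and one noisy parity. Let $P_{u,x}$ be the density of its returns given $z=x\odot u$, where $u\in[0,\infty)^k$ and $x\in\{\pm1\}^k$. Put $\beta=\ell^{-17}$.

\begin{lemma}\label{sim}
There are $\tau\in(0,1/2)$, depending only on $\ell$, and probability densities $Q_u^{+1}$, $Q_u^{-1}$, $P'_{u,x}$, measurable in $u$, such that for all $u\in[0,\ell]^k$ and all $x$,
\[
P_{u,x}=(1-\beta)\big\{(1-\tau)Q_u^{\chi(x)}+\tau Q_u^{-\chi(x)}\big\}+\beta P'_{u,x}.
\]
\end{lemma}

\begin{proof}
Suppose that $\chi(x)=\chi(x')$, and let $X$ be the vector in \eqref{block} for the input $x\odot u$. The vector $X'_a=X_{a\odot x\odot x'}$ has the law corresponding to the input $x'\odot u$. This permutation of the indices preserves $\chi$. Therefore $d=(\log X_a'^2-\log X_a^2)_a$ is orthogonal to $\mathbf 1$ and $\chi$.

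Given $(X,X')$, the two vectors of log-squared returns are Gaussian with the same covariance. Their means differ by $d$, which lies in an eigenspace with eigenvalue at least $\delta^{-2}$. Their laws are thus within $\delta\|d\|$ in total variation. Each $X_a$ is normal with mean in $[-1,1]$ and variance in $[1,2]$, so $\Eb\|d\|\le C$. The signs of $X$ and $X'$ agree unless $|w|\le9\delta\ell+\nu\max_a|\xi_a|$, which has probability at most $C\delta\ell$. Consequently,
\[
\TV(P_{u,x},P_{u,x'})\le C\ell^{-19}.
\]
It follows that $f_u^b=\min_{x:\chi(x)=b}P_{u,x}$ has integral at least $1-\beta/2$ for $b=\pm1$.

The vector $X$ is a nondegenerate Gaussian whose mean is linear in $u$. Hence $P_{u,x}$ is positive, and it is continuous in $u$ for the $L^1$ norm. The integral of $\min(f_u^b,\Lambda f_u^{-b})$ is then continuous in $u$, and it increases to the continuous function $\int f_u^b$ as $\Lambda\to\infty$. By Dini's theorem, some $\Lambda\ge1$ makes it at least $1-\beta$ for all $u\in[0,\ell]^k$, both signs $b$, and both values of $k$.

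Normalize this minimum to a probability density $F_u^b$. Then $(1-\beta)F_u^{\chi(x)}\le P_{u,x}$ and $F_u^b\le2\Lambda F_u^{-b}$. The decomposition holds with
\[
\tau=\frac1{1+2\Lambda},\qquad Q_u^b=\frac{(1-\tau)F_u^b-\tau F_u^{-b}}{1-2\tau},\qquad P'_{u,x}=\frac{P_{u,x}-(1-\beta)F_u^{\chi(x)}}{\beta}.\qedhere
\]
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{upper}]
The first inequality is the optimality of conditional expectation. For the second, stack $h_1,\ldots,h_{T+l}$ in a vector $h$ with covariance $\Omega$. Let $E$ be the diagonal matrix with $T$ ones followed by $l$ zeros, and let $\Sigma_\zeta$ be the covariance of $(\log\varepsilon_{it}^2)_{i\le p}$.

Expanding $\log x^2$ in Hermite polynomials gives $\Sigma_\zeta=\sum_{k\ge1}c_k^2\,\Gamma^{\odot k}$, with $\sum_kc_k^2=\Var(\log\varepsilon_{it}^2)=\pi^2/2$. By Schur's product theorem, the eigenvalues of $\Gamma\odot M$ lie between the extreme eigenvalues of any symmetric matrix $M$. Thus $\Sigma_\zeta$ is invertible and $\Sigma_\zeta\preceq(\pi^2/2)\lambda_{\max}(\Gamma)I_p$. The error covariance of the best affine predictor of $h$ is $(\Omega^{-1}+E\otimes\Sigma_\zeta^{-1})^{-1}$.

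The gradient of $\log p(y_t|h_t)$ with respect to $h_t$ is $\frac12(\varepsilon_t\odot\Gamma^{-1}\varepsilon_t-\mathbf 1)$. It is centered, and the Gaussian fourth moment formula gives its covariance
\[
J=\tfrac14(I_p+\Gamma\odot\Gamma^{-1})\preceq\frac{I_p}{2\lambda_{\min}(\Gamma)}\preceq\frac{\pi^2}4\kappa(\Gamma)\,\Sigma_\zeta^{-1}.
\]
Hence $G=\nabla_h\log p(h,y)$ has covariance $\Omega^{-1}+E\otimes J$. The joint density has Gaussian decay in $h$, so integration by parts gives $\Eb[(\Eb[h|y]-h)G^\top]=I$. By the matrix Cauchy--Schwarz inequality,
\[
\Eb\Var(h|y)\succeq(\Omega^{-1}+E\otimes J)^{-1}\succeq\frac{4}{\pi^2\kappa(\Gamma)}(\Omega^{-1}+E\otimes\Sigma_\zeta^{-1})^{-1},
\]
where we used $\pi^2\kappa(\Gamma)/4\ge1$. Take the last diagonal block.
\end{proof}

\begin{proof}[Proof of Proposition \ref{seal}]
Until the last step, $A$ is random and all $2N$ candidate targets are present. We generate every block, and drop the returns of the deleted blocks afterward.

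\medskip\noindent\emph{1. The parameters.} In \eqref{block}, $\Var X_a\in[1,2]$. Divide $X_a$ by its standard deviation and add $\log\Var X_a$ to $v_a$. This gives the form \eqref{m1} without changing $Y_a$. Every shock contains its own term $\nu\xi$, so $\lambda_{\min}(\Gamma)\ge\nu^2/2$.

Two shocks are correlated only if they belong to the same block or share some $g_i$. Each shock involves at most $\ell^2$ of the $g_i$, and each $g_i$ enters at most $5+2^9\ell^2$ shocks after deletion. This bounds the row supports of $\Gamma$, and hence its largest eigenvalue, by $\ell^C$. The matrix $\Sigma^0$ is block diagonal with eigenvalues $\nu^2$ and $\nu^2+\delta^{-2}$. Since $p_0\le4n+2^9m$, property (a) holds for every $A$.

\medskip\noindent\emph{2. Recovering the signs.} Write $g_i=x_iu_i$ with $u_i=|g_i|$. Let $\widehat b_c$ be the reading of parity block $c$ from Lemma \ref{read}, with $\widehat b_c=1$ if the block is deleted. Let $\widehat x$ maximize the number of $c$ with $\widehat x_{A_c}=\widehat b_c$. Call a parity block \emph{weak} if its variable $w$ satisfies $|w|<0.01$. Let $F$ count the blocks that are not weak and have $\widehat b_c\ne x_{A_c}$.

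Given $A_c$, the number of other tuples containing a given index is binomial with mean at most $180\ell$. So block $c$ is deleted with probability at most $9(180e/\ell)^{\ell^2}\le\nu$. It has a repeated index with probability $O(1/n)$. By Lemma \ref{read}, $\Eb F\le\nu\ell^Cn$ for large $q$.

For a set $S\subset[n]$ of size $d$, consider the tuples with an odd number of entries in $S$. Let $G_S$ be the number of these that are not weak, minus the number that are weak. A tuple is odd with probability $r=\{1-(1-2d/n)^9\}/2\ge d/(2n)$. It is independently weak with probability below $0.01$. Since $0.99e^{-1}+0.01e<1/2$,
\[
\Pb(G_S\le d)\le e^d\,\Eb e^{-G_S}\le e^d(1-r/2)^m\le e^{d-5\ell d}.
\]
For $d\ge\nu n$, there are at most $(en/d)^d\le e^{(1+\ell)d}$ such sets. Thus, with probability $1-o(1)$, we have $G_S>|S|$ whenever $|S|\ge\nu n$.

Now take $S=\{i:\widehat x_i\ne x_i\}$. By optimality of $\widehat x$, at least half of the odd tuples have a wrong reading, so $G_S\le2F$. Hence $|S|\le\nu n+2F$ with probability $1-o(1)$, and $\Eb|S|\le\nu\ell^Cn$. Since $n=\ell^{14}N$, the expected fraction of sets $B_j$ that meet $S$ is at most $\nu\ell^C$.

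\medskip\noindent\emph{3. Recovering the shocks.} Put $\widehat\varepsilon_j=\sqrt{1-\nu^2}\,\ell^{-1}\sum_{i\in B_j}\widehat x_i\widehat u_i$ and $\psi_j=\log\widehat\varepsilon_j^{\,2}$, with $\psi_j=0$ if $\widehat\varepsilon_j=0$. Suppose that $B_j\cap S=\emptyset$, that $|\xi_j|\le\ell$, and that the event of Lemma \ref{read}(i) holds for all $i\in B_j$. Then
\[
\min\{1,|\psi_j-\log\varepsilon_j^2|\}\le\min\Big\{1,\frac{4|\widehat\varepsilon_j-\varepsilon_j|}{|\varepsilon_j|}\Big\}\le\sum_{i\in B_j}\Big(\frac{\nu\ell^C}{|g_i\varepsilon_j|}\Big)^{1-1/\ell}.
\]
The pair $(g_i,\varepsilon_j)$ is standard bivariate normal with correlation in $[0,1/2]$, so $\Eb|g_i\varepsilon_j|^{-(1-1/\ell)}\le C\ell^2$. Adding the probabilities of the excluded events gives
\begin{equation}\label{avb}
\frac1{2N}\sum_j\Eb\min\{1,|\psi_j-\log\varepsilon_j^2|\}\le\nu\ell^C .
\end{equation}

\medskip\noindent\emph{4. Another way to generate $Y$.} Take $\tau$ from Lemma \ref{sim}. Give each block four independent variables: a coin with success probability $\beta$, a sign $e$ with $\Pb(e=-1)=\tau$, a fair sign $\widetilde b$, and a uniform variable used to draw its returns. A block is \emph{open} if its coin succeeds or one of its input magnitudes exceeds $\ell$. With $u$ and $x$ restricted to its input, draw its returns:
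\begin{itemize}
\item from $P_{u,x}$, if an input magnitude exceeds $\ell$;
\item from $P'_{u,x}$, if it is otherwise open;
\item from $Q_u^b$ with $b=e\chi(x)$, if it is not open.
\end{itemize}
By Lemma \ref{sim}, this reproduces the joint law of $(g,Y)$. In a size block, $\chi(x)=x_i^2=1$. So a size block that is not open does not depend on any sign $x_i$.

\medskip\noindent\emph{5. Containing the open blocks.} Start with the union of $B$ and the indices of all open blocks. As long as some tuple $A_c$ has between one and five positions outside the current set, add its entries. Let $\Rc$ be the final set. It does not depend on the order of the steps, because any superset of the initial set at which the procedure would stop contains every added index. Call $A_c$ \emph{absorbed} if all its entries lie in $\Rc$, and \emph{free} otherwise. A free tuple belongs to a block that is not open, and it has between six and nine positions outside $\Rc$. The entries at these positions form the \emph{residual system} on $[n]\setminus\Rc$.

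Call the configuration of $A$, $u$, and the coins \emph{good} if the open blocks contain at most $q$ indices, $|\Rc\setminus B|\le6q$, fewer than $q$ tuples are absorbed, and the residual system is $(\tau,s_n')$-secure. Here $s_n'$ is given by Lemma \ref{mixed} with $D=20\ell$. We claim that
\begin{equation}\label{good}
\Pb(\text{the configuration is not good})\le C/\ell .
\end{equation}

A block is open with probability at most $2\beta$. The expected number of indices in open blocks is therefore at most $18(m+n)\beta\le Cq/\ell$. By Markov's inequality, this number exceeds $q$ with probability at most $C/\ell$.

Next, let $B'\subset[n]$ have size $6q$. Then $|B\cup B'|\le3\ell^{-12}n$. The probability that $B\cup B'$ contains at least $q$ whole tuples for some $B'$ is at most
\[
\binom n{6q}\binom mq(3\ell^{-12})^{9q}\le\big(\ell^{90}\cdot20e\ell^{16}\cdot3^9\ell^{-108}\big)^q\le1/\ell .
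\]
Suppose that neither of these two events occurs. Each step of the procedure adds at most five indices and absorbs a new tuple. After $q$ steps, the current set would contain $q$ tuples and at most $6q$ indices outside $B$, which is impossible. So the procedure stops earlier. Hence $|\Rc\setminus B|\le6q$, fewer than $q$ tuples are absorbed, and $|\Rc|\le n/2$.

It remains to check security. Fix $u$ and the coins. Record $\Rc$, the positions at which each tuple leaves $\Rc$, and all entries that lie in $\Rc$. Replace the entries outside $\Rc$ by arbitrary elements of $[n]\setminus\Rc$. Every index with $u_i>\ell$ belongs to $\Rc$, because its size block is open. So the replacement leaves the set of open blocks unchanged. The steps of the procedure used only absorbed tuples, and every free tuple still has at least six positions outside $\Rc$. Thus the record is unchanged. Given the record, the entries of the residual system are therefore independent and uniform on $[n]\setminus\Rc$. Lemma \ref{mixed} now gives \eqref{good}.

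\medskip\noindent\emph{6. The surrogate $\widetilde Y$.} On a good configuration, define $\widetilde Y$ by using $\widetilde b_c$ instead of $b_c$ in the block of every free tuple. Otherwise put $\widetilde Y=Y$.

Let $\Hc$ reveal all the underlying variables except, on a good configuration, the signs $(x_i)_{i\notin\Rc}$ and the pairs $(e_c,\widetilde b_c)$ of the free tuples. The target shocks are $\Hc$-measurable because $B\subset\Rc$. Given $\Hc$, each coordinate of $Y$ is a fixed function of at most one free $b_c$, and the corresponding coordinate of $\widetilde Y$ is the same function of $\widetilde b_c$. Up to fixed signs, $(b_c)$ is the vector of noisy parities of the residual system. Each input bit of a circuit acting on $Y$ is thus a constant, one of these parities, or its negation. Security gives (c1) for every $A$, with $s_N$ a fixed fraction of $s'_n$.

Call target $j$ \emph{exposed} if the configuration is not good, or if $B_j$ meets an open block or an absorbed tuple. Exposure depends only on the configuration. On a good configuration, at most $10q$ of the $2\ell q$ targets are exposed. By \eqref{good}, the expected fraction of exposed targets is at most $C/\ell$.

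Let $\Gc$ reveal all the underlying variables except the target noises $\xi_j$ and the signs in the sets $B_j$ of unexposed targets. Then $\widetilde Y$ is $\Gc$-measurable, and the $\varepsilon_j$ are independent given $\Gc$. For an unexposed target, the conditional density is $f_j$, the density of $\varepsilon_j$ given $(u_i)_{i\in B_j}$.

To compare $f_j$ with the standard normal density $\varphi$, attach two independent sign vectors $x,x'$ and two independent noises to the same magnitudes. Given $x\odot x'$, the two resulting shocks are standard bivariate normal with correlation $r=(1-\nu^2)\ell^{-2}\sum_{i\in B_j}x_ix_i'$. Their density $\varphi_r$ satisfies $\int\varphi_r(t,t)/\varphi(t)\,dt=1/(1-r)$. We have $\Eb r=0$, $\Eb r^2\le\ell^{-2}$, and $\Pb(r>1/2)\le e^{-\ell^2/8}$. Therefore
\[
\Eb\int\frac{f_j^2}{\varphi}-1=\Eb\frac{r^2}{1-r}\le2\ell^{-2}+\nu^{-2}e^{-\ell^2/8}\le3\ell^{-2}.
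\]
The Cauchy--Schwarz inequality gives $\Eb\TV(f_j,\varphi)\le1/\ell$. Hence
\begin{equation}\label{avc}
\frac1{2N}\sum_j\Eb\,\TV\big(\mathrm{law}(\varepsilon_j|\Gc),\Nc(0,1)\big)\le C/\ell .
\end{equation}

\medskip\noindent\emph{7. Fixing the model.} For each $j$, take the expectations in \eqref{avb} and \eqref{avc} conditionally on $A$, divide them by the respective right sides, and add them. For some realization of $A$, the average of these sums over $j$ is at most $2$. At least $N$ targets then have a sum of at most $4$. Retaining $N$ of them proves (b) and (c2).
\end{proof}

The remaining proofs use samples with a common structure. They consist of polynomially many independent copies of $Y$, and of further returns that are functions of the corresponding copies of $\varepsilon$ and of an independent random vector $\omega$. The \emph{surrogate sample} replaces each copy of $Y$ by $\widetilde Y$. Let $\Gc^*$ be generated by the copies of $\Gc$. Property (c2) has the following consequence.
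\begin{equation}\label{dec}
\parbox{0.85\textwidth}{All target shocks are independent given $\Gc^*$. Jointly with $\Gc^*$, any $k$ of them are within $Ck/\ell$ in total variation of $k$ independent $\Nc(0,1)$ variables that are independent of $\Gc^*$.}
\end{equation}

\begin{lemma}\label{transfer}
Let $\langle\cdot\rangle$ be the projection on a fixed bounded closed interval, let $V$ be a function of $\omega$, and let $\widehat V$ be feasible. Passing to the surrogate sample changes $\Eb(\langle\widehat V\rangle-\langle V\rangle)^2$ by $o(N^{-k})$ for every $k$. This is uniform over $V$, the law of $\omega$, and circuits of a given polynomial size.
\end{lemma}

\begin{proof}
Condition on $\omega$, on the random input bits, and on the copies of $\Hc$. Replace the copies of $Y$ one at a time, holding the others fixed. The event $(\langle\widehat V\rangle-\langle V\rangle)^2\le r$ states that $\widehat V$ lies in a fixed interval. It is decided by a circuit of polynomial size acting on the current copy. By (c1), each replacement changes its probability by at most $1/s_N$. Sum over the copies and integrate over $r$.
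\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The model.} In each period, use five independent copies of the system in Proposition \ref{seal}. Give target $j$ of copy $r$ the log-volatility
\[
h_{(j,r),t}=f_{jt}+\nu\xi_{jrt}.
\]
For each $j$, add $\lceil\nu^{-2}\rceil$ \emph{followers}. They have independent $\Nc(0,1)$ return shocks, and follower $i$ of group $j$ has log-volatility
\[
h_{i,t+1}=\tfrac12h_{(j,1),t}+\nu\xi_{i,t+1}.
\]
All the new variables $f$ and $\xi$ are independent $\Nc(0,1)$. By (a), this is a regular sequence of models \eqref{m1}--\eqref{m2} with $\kappa(\Gamma)\le2\ell^C\nu^{-2}$. Choose the largest $\ell$ for which this bound is at most $\kappa$. Then $\ell\le\log\kappa$ and $\nu^2\le(\log\kappa)^C/\kappa$. We have $p\ge N\nu^{-2}$, and at least half of the assets are followers.

\medskip\noindent\emph{The Bayes risk.} Forecasting the auxiliary and target log-volatilities by their means costs at most $\ell^CN\le\ell^C\nu^2p$ in total. For the followers of group $j$, consider the five estimates $\log y^2_{(j,r),T}-\psi_j(Y_T^{(r)})$ of $f_{jT}$. Their errors are independent. By (b), each exceeds $u\in(0,1]$ in modulus with probability at most $\varrho/u$, where $\varrho=2\nu\ell^C$.

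The error of their median exceeds $u$ only if three of the errors do, which has probability at most $10(\varrho/u)^3$. Clip the median to $[-\ell,\ell]$ and call the result $\widehat f_j$. Then
\[
\tfrac12\Eb(\widehat f_j-f_{jT})^2\le\int_0^12u\min\{1,10(\varrho/u)^3\}\,du+40\ell^2\varrho^3+\Eb(|f_{jT}|-\ell)_+^2\le C\varrho^2 .
\]
So $\widehat f_j/2$ forecasts each follower with risk at most $\ell^C\nu^2$. This proves the bound on the Bayes risk.

\medskip\noindent\emph{Feasible forecasts.} Let $V=h_{i,T+1}$ for a follower $i$ of group $j$, and let $\langle\cdot\rangle$ be the projection on $[-1,1]$. Let $Z$ collect the five target returns of group $j$ at time $T$. Given $\Gc^*$, the pair $(V,Z)$ is independent of the rest of the surrogate sample. Lemma \ref{transfer} gives, uniformly in $i$,
\[
\Eb(\widehat h_i-V)^2\ge\Eb(\langle\widehat h_i\rangle-\langle V\rangle)^2\ge\mmse(\langle V\rangle\,|\,Z,\Gc^*)-o(1).
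\]
By \eqref{dec} and Lemma \ref{stab}, we may replace the five shocks by independent standard normal variables, independent of $\Gc^*$, at a cost of $C\ell^{-1/3}$. Reveal the variables $\xi_{jrT}$, and note that $\|V-f_{jT}/2\|_{L^2}\le2\nu$. The right side is then at least $c_0-C\ell^{-1/3}-o(1)$, where
\[
c_0=\mmse\big(\langle f/2\rangle\,\big|\,e^{f/2}\xi_1,\ldots,e^{f/2}\xi_5\big)
\]
for independent standard normal $f,\xi_1,\ldots,\xi_5$. The constant $c_0$ is absolute, and it is positive because the posterior of $f$ has a positive density. Averaging over the followers proves the lower bound for large $\ell$.

This lower bound holds for the clipped average loss, which takes values in $[0,4]$. An exact draw from the conditional law of $h_{T+1}$ has risk equal to twice the Bayes risk, so its clipped risk is at most $2(\log\kappa)^C/\kappa$. The expected total variation distance is at least one quarter of the difference between the two clipped risks. The last assertion follows after decreasing $c$.
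\end{proof}

\begin{proof}[Proof of Theorem \ref{hrs}]
Use one independent copy of the system in Proposition \ref{seal} in each period. Give the targets the log-volatilities $\mu_0+\alpha_{jt}$, where the $\alpha_j$ are independent autoregressions as in \eqref{uni}. By (a), the sequence has the stated form for every fixed $\ell$. Write $\sigma_\alpha^2=\sigma^2/(1-\phi^2)$. Below, $K$ denotes constants that do not depend on $N$, $T$, $\ell$, or $\phi$ near $\phi_0$. Each step holds once $\ell$ is large enough and $\Ic$ is small enough, so the choices are compatible.

\medskip\noindent\emph{1. Upper bounds.} Let $\Delta=\max_j\mmse(\log\varepsilon_j^2|Y)$. Clipping $\psi_j$ to $[-\ell,\ell]$ and using (b) gives
\[
\Delta\le8\ell^2\nu\ell^C+2\Eb(|\log\varepsilon_1^2|-\ell)_+^2 ,
\]
which tends to zero as $\ell\to\infty$. Define
\[
r_{jt}=\log y_{jt}^2-\mu_0-\Eb[\log\varepsilon_{jt}^2|Y_t]=\alpha_{jt}+d_{jt}.
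\]
This statistic does not involve $\phi$. The vectors $d_t\in\Rb^N$ are i.i.d., centered, and independent of $\alpha$. Their covariance $\Sigma_d$ has diagonal entries at most $\Delta$. The forecast $\mu_0+\phi_0r_{jT}$ has risk at most $\sigma^2+\Delta$, which proves the upper bound in (i).

By the law of total variance, $\Sigma_d\preceq(\pi^2/2)I_N$. Hence $\tr\Sigma_d$ and $\tr\Sigma_d^2$ are at most $C\Delta N$. Put $N_*=N(T-2)$ and
\[
H_1=\sum_{t=3}^Tr_{t-1}^\top r_{t-2},\qquad H_2=\sum_{t=3}^Tr_t^\top r_{t-2}.
\]
Let $\widehat\phi^*$ be the projection of $H_2/H_1$ on $\Ic$. We have
\[
H_2-\phi H_1=\sum_{t=3}^T(\eta_{t-1}+d_t-\phi d_{t-1})^\top(\alpha_{t-2}+d_{t-2}).
\]
Expanding gives six sums, each with centered and uncorrelated terms. The sum of the $\eta_{t-1}^\top\alpha_{t-2}$ has variance $N_*\sigma^2\sigma_\alpha^2$, and each of the other five has variance at most $K\Delta N_*$. Similarly, $\Eb H_1=N_*\phi\sigma_\alpha^2$ and $\Var H_1\le KN_*$.

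For $\lambda\in(0,1)$, the event $|H_1-\Eb H_1|>\lambda|\Eb H_1|$ has probability at most $K/(\lambda^2N_*)$. On this event, the error of $\widehat\phi^*$ is at most the length $|\Ic|$. Therefore
\[
N_*\Eb_\phi(\widehat\phi^*-\phi)^2\le\frac{(\sigma\sigma_\alpha+K\sqrt\Delta)^2}{(1-\lambda)^2\phi^2\sigma_\alpha^4}+\frac{K|\Ic|^2}{\lambda^2}.
\]
Since $\sigma^2/\sigma_\alpha^2=1-\phi^2$, the upper bound in (ii) follows by taking first $\lambda$, and then $\Delta$ and $|\Ic|$, small enough.

\medskip\noindent\emph{2. Feasible forecasts.} Take $\phi=\phi_0$ and choose $W$ with $\phi^{2W}\sigma_\alpha^2\le\gamma/4$. Let $V=h_{j,T+1}$. If $T\le W$, let $Z$ collect the returns of target $j$. Otherwise let $Z=(\alpha_{j,T-W},y_{j,T-W+1},\ldots,y_{jT})$. By \eqref{dec} and the Markov property, $V$ is independent of the surrogate sample given $(Z,\Gc^*)$. Lemmas \ref{transfer} and \ref{stab} give
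\[
\Eb(\widehat h_j-V)^2\ge\mmse(\langle V\rangle\,|\,Z,\Gc^*)-o(1)\ge\mmse(V|Z)-\gamma/2-o(1),
\]
provided that the clipping interval is large and then $\ell$ is large. These choices do not depend on $T$, because $Z$ involves at most $W$ shocks.

If $T\le W$, then $\mmse(V|Z)=\rho_T$. If $T>W$, replace the argument $\alpha_{j,T-W}$ by $0$ in the function $\Eb[V|Z]$. The result is a forecast based on the returns of target $j$ alone. By Lemma \ref{forget}(i), its risk is at most $\mmse(V|Z)+\gamma/4$. Hence $\mmse(V|Z)\ge\rho_T-\gamma/4$, which completes (i).

\medskip\noindent\emph{3. Feasible estimators.} By Lemma \ref{forget}(ii), we can choose a new value of $W$, and then $\Ic$, such that $J_W(\phi)\le W\{i(\phi_0)+\gamma/2\}$ on $\Ic$. Enlarge the surrogate experiment as follows. Extend the sample to $W\lceil T/W\rceil$ periods, and reveal $\Gc^*$ and every $\alpha_{jt}$ with $t\in\{0,W,2W,\ldots\}$.

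Only the law of $\alpha$ depends on $\phi$. The complete-data score is therefore the sum of the scores of the $\alpha_{j0}$ and of the variables $S^{jb}$, where $(S^{jb},Z^{jb})$ is defined as in \eqref{seg} for segment $b$ of target $j$. Given $\Gc^*$ and the revealed states, the segments are independent. So the observed score is obtained by replacing each $S^{jb}$ with $\Eb[S^{jb}|Z^{jb},\Gc^*]$.

Each of these terms has mean zero given $\Gc^*$, the other targets, and the past of target $j$. The terms are thus orthogonal to each other and to the initial scores. By \eqref{dec} and Lemma \ref{stab}, for large $\ell$ and uniformly on $\Ic$, the second moment of each term satisfies
\[
\Eb(S^{jb})^2-\mmse(S^{jb}\,|\,Z^{jb},\Gc^*)\le J_W(\phi)+\gamma/4 .
\]
The Fisher information of the enlarged experiment is consequently at most
\[
N\big[K+(T+W)\{i(\phi_0)+3\gamma/4\}\big]=NT\{i(\phi_0)+3\gamma/4+o(1)\}.
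\]
Apply \eqref{vt} with a fixed smooth prior on $\Ic$ of finite information. Every estimator based on the surrogate sample has maximal risk over $\Ic$ at least $1/[NT\{i(\phi_0)+3\gamma/4+o(1)\}]$.

Finally, projecting a feasible $\widehat\phi$ on $\Ic$ can only reduce its loss. By Lemma \ref{transfer} with $V=\phi$, the risks of the projected estimator on the true and surrogate samples differ by $o(1/(NT))$, uniformly on $\Ic$. This proves the lower bound in (ii).
\end{proof}

\end{document}
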